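# The Exact Computational Limit of Snapshot Compressive Imaging with Untrained Neural Nets, and the Optimal Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Snapshot compressive imaging (SCI) folds $B$ video frames into one coded image, and untrained neural networks (UNNs) are an effective prior for separating them again. The existing theory concerns the global minimizer of a non-convex cost, has no converse, and selects masks by minimizing upper bounds. We determine the best error that an efficient algorithm can guarantee. Suppose that the network has a low-complexity range and can be fitted to any target with relative slack $\epsilon$ and additive slack $\delta$. For every mask distribution and noise level, we give a finite-dimensional formula $\Delta^*$ and prove that an iteration which averages successive fits attains mean squared error $\Delta^*$. Assuming the bipartite planted clique conjecture, no polynomial-time algorithm guarantees a smaller error, even when it is given every weight of the network. The two bounds agree exactly, including constants, so masks can be optimized for the true limit. The optimal mask is binary, opens one frame per pixel in the absence of noise, and opens more as the noise grows. Among Bernoulli masks, the optimal density is below $1/2$ without noise for all $B\ge5$, and above $1/2$ under strong noise and small $\epsilon$.

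## 1 Introduction

An SCI camera multiplies each frame of a video by a mask and records only the sum [2, 3]. Recovery needs a model of the video. UNNs, such as the deep image prior (DIP) [4] and the deep decoder [5], supply one without training data.

Zhao, Chen, Yuan and Jalali [1] initiated the theory of UNN-based SCI. They bounded the error of the network output that best explains the measurement, and derived a number of frames for which this error is small. They also proposed a practical method, SCI-BDVP, which alternates descent steps with bagged network fits. In their experiments the best mask density was near $0.4$ without noise. It increased with the noise and sometimes passed $0.5$.

Three questions remain after that work.

**What can an efficient algorithm achieve?** The estimator analyzed in [1] requires global optimization. In practice one can only fit the network approximately to a chosen target.

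**What can no efficient algorithm achieve?** There are many ways to use a network, including end-to-end training, measurement-regularized losses and bagging. A useful converse must cover all of them, so it cannot treat the fitting routine as a black box.

**Which mask is best?** A mask that minimizes an upper bound need not minimize the error. Indeed, one noisy bound in [1] is always minimized at a density below $1/2$, and the other at density $1$.

We answer these questions for a fixed number of frames and a growing number of pixels.

### 1.1 Contributions of this Work

**Theoretical:** We identify the optimal worst-case error $\Delta^*$ of polynomial-time recovery (Theorems 3.1 and 3.2). The converse is an average-case reduction that loses no constant factor. It produces networks that are fitted with one forward pass, yet cannot be used efficiently to beat $\Delta^*$. It is the only result in the paper that depends on a conjecture. We then minimize $\Delta^*$ over Bernoulli masks and over all gray-scale masks (Theorems 3.4 and 3.5).

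**Algorithmic:** We give an iteration that reaches any error above $\Delta^*$ at a geometric rate. It uses one approximate fit per step, and it applies to on/off masks and to shifted masks.

### 1.2 Notations

A video with $n$ pixels and $B\ge2$ frames is a vector $\mathbf x\in\mathbb R^N$, where $N=nB$. The $B$ values at pixel $j$ form $\mathbf x_j\in\mathbb R^B$. A $B\times B$ matrix acts on a video pixel by pixel. For videos we write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/N$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. The unnormalized Euclidean and operator norms are denoted by $\|\cdot\|_2$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Auxiliary symbols are local to each proof.

## 2 Related Work

**Theory of SCI.** Jalali and Yuan [6] proved recovery guarantees for compression codes and Gaussian masks. Zhao and Jalali [7] treated binary masks and projected gradient descent, and [1] treated UNNs. These works give upper bounds only.

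**Approximate projections.** Hegde, Indyk and Schmidt [12] observed that an approximate projection may keep returning zero and so stall iterative hard thresholding. Our hard instances build on this observation. Golbabaee and Davies [13] proved convergence of inexact projected gradient descent when the slack is small relative to the sampling ratio and the restricted condition number is below two. They also gave an example on which their iteration diverges. For Bernoulli($p$) masks that condition number can be as large as $1+Bp/(1-p)$. Both negative examples concern a particular iteration, whereas Theorem 3.2 concerns all efficient algorithms with full access to the model.

**Lower bounds.** Information-theoretic lower bounds for generative priors appear in [14, 15]. Inverting a network can be computationally hard [16], and so can posterior sampling from an easily sampled prior [17]. These results do not locate the optimal error. Our reduction starts from a conjecture stated by Brennan and Bresler [18]. It uses the Gaussianization of [19, 20], random rotations as in [21], and the undetectability of sparse Gaussian mixtures [22]. The new step is to use the last of these to hide everything that the snapshot reveals. This step gives the exact constant.

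**Mask optimization.** Densities near $0.4$ were found empirically in [1, 9]. The experiments of [7] found an optimum above $1/2$ for $B=2$. Masks with one open frame per pixel were studied experimentally in [10]. The advantage of half-open masks under strong detector noise is classical in multiplexed optics [11].

## 3 DIP for the SCI inverse problem

### 3.1 SCI inverse problem

Let $\mathbf d_j\in[0,1]^B$ hold the mask values at pixel $j$. The camera records
$$y_j=\mathbf d_j^\top\mathbf x_j+\sigma z_j,\qquad j=1,\dots,n,$$
or $\mathbf y=\mathbf H\mathbf x+\sigma\mathbf z$. Here $\sigma\ge0$, and $\mathbf z$ is standard Gaussian and independent of $\mathbf H$.

The $\mathbf d_j$ have a common law $\mu$ with finite support, and $\mathbf H$ can be sampled in polynomial time. We assume that the pixels split into a bounded number of classes, with the $\mathbf d_j$ independent within each class. Independent masks need one class. A single i.i.d. mask shifted by one pixel per frame, as in [3], needs $B$ classes. We call $\mu$ *one-hot* if it is uniform on the standard basis of $\mathbb R^B$.

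### 3.2 Theoretical analysis of efficient DIP-based recovery

A network, with its random input fixed, is a map $\theta\mapsto g_\theta\in[-\rho,\rho]^N$, where $\rho\ge1$. The video lies in a class $\mathcal Q\subseteq[-\rho,\rho]^N$. Neither depends on the masks or the noise. We measure the complexity of the network by its Gaussian width
$$\omega(g)=\mathrm E\sup_{\mathbf u}\tfrac1n|\mathbf z^\top\mathbf u|,$$
where $\mathbf u\in\mathbb R^n$ runs over all frames of all outputs.

In the setting of [1], the network is $L$-Lipschitz on $[0,1]^k$, and a covering argument gives $\omega(g)=O\big(\rho\sqrt{k\ln(2+Ln)/n}\big)$ for $k\le n$. Averaging several networks does not increase the largest of their widths, so bagged networks are covered too.

**Fitting hypothesis.** A *trainer* $F$ maps each target $\mathbf v\in\mathbb R^N$ to an output of the network. Given $\epsilon\ge0$ and $\delta>0$, it is *$(\epsilon,\delta)$-accurate on $\mathcal Q$* if
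$$\|\mathbf v-F(\mathbf v)\|\le\sqrt{1+\epsilon}\,\|\mathbf v-\mathbf x\|+\delta\qquad\text{for all }\mathbf v\in\mathbb R^N,\ \mathbf x\in\mathcal Q.\tag{1}$$

At $\mathbf v=\mathbf x$ this is the DIP hypothesis of [1], with the parameters found by training. An exact projection onto a range with representation error $\delta$ satisfies (1) with $\epsilon=0$. Throughout, $B,\mu,\sigma,\epsilon,\delta$ are fixed and known.

For $s\ge0$ and $t>0$, define
$$\gamma(s)=\frac1B\min_{\mathbf C\succeq0,\ \operatorname{tr}\mathbf C=B}\ \mathrm E_{\mathbf d\sim\mu}\frac{\mathbf d^\top\mathbf C^2\mathbf d}{\mathbf d^\top\mathbf C\mathbf d+s},\qquad\Phi(t)=t\big(1-\gamma(\sigma^2/t)\big),\tag{2}$$
where $\mathbf C$ is $B\times B$ and $0/0=0$. Thus $\Phi(t)$ is the largest Bayes error, per entry, in estimating a Gaussian pixel of power $t$ from its one measurement.

By Lemma 6.1, the equation
$$\sqrt{t-\Phi(t)}=\delta+\sqrt{\epsilon\,\Phi(t)}\tag{3}$$
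has a unique solution $t^*$ if $\gamma(0)>\epsilon/(1+\epsilon)$, and no solution otherwise. Put
$$\boxed{\Delta^*=\Phi(t^*)}$$
in the first case, and $t^*=\Delta^*=\infty$ in the second.

**Theorem 3.1 (Achievability).** *Let $\Delta>\Delta^*$. There are parameters for Algorithm 1 and constants $c_1\in(0,1)$, $c_2<\infty$, none depending on $n,\rho,g,F$ or $\mathcal Q$, with the following property. If $F$ is $(\epsilon,\delta)$-accurate on $\mathcal Q$, then for every $\mathbf x\in\mathcal Q$ and $\ell\ge0$,*
$$\mathrm E\|\mathbf x-\hat{\mathbf x}^\ell\|^2\le\Delta+(1-c_1)^\ell\rho^2+c_2\rho\Big(\omega(g)+\frac{\rho}{\sqrt n}\Big).$$

The converse uses the following assumption [18, Conjecture 2.3].

**Bipartite planted clique (BPC) conjecture.** Under the null hypothesis, an $m_1\times m_2$ matrix has independent fair bits as entries. Under the planted hypothesis, a uniformly random $k_1\times k_2$ submatrix is then set to ones. Suppose that $m_1,m_2$ are polynomially related and $k_i=o(\sqrt{m_i})$. Then the acceptance probabilities of any randomized polynomial-time test under the two hypotheses differ by $o(1)$.

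We need only the case $(m_1,m_2,k_1,k_2)=(n^7,N,n^3,\lceil n^{1/3}\rceil)$. As is customary in reductions to Gaussian problems, tests and algorithms may perform real arithmetic and Gaussian sampling at unit cost.

**Theorem 3.2 (Converse).** *Assume the BPC conjecture, and let $0\le\Delta<\Delta^*$. Consider any randomized polynomial-time algorithm that receives $\mathbf y$, $\mathbf H$ and all weights of the network. For all large $n$ there are a feedforward network $g$ of polynomial size and a video $\mathbf x$ such that:*

1. *$\rho=O(\ln n)$ and $\omega(g)=O(n^{-1/2})$;*
2. *a fixed, explicit trainer, which uses one forward pass, is $(\epsilon,\delta)$-accurate on the class consisting of $\mathbf x$ and all outputs of $g$;*
3. *the algorithm's output satisfies $\|\mathbf x-\hat{\mathbf x}\|^2>\Delta$ w.h.p.*

The last term in Theorem 3.1 tends to zero for these networks. Hence, under the conjecture, **$\Delta^*$ is exactly the best asymptotic error that polynomial-time recovery can guarantee.**

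The obstruction is computational. The range of each hard network is a line segment up to $O(n^{-1/2})$. If $\mathrm E\,\mathbf d\mathbf d^\top$ is nonsingular, the global minimizer studied in [1] therefore solves what is essentially a one-dimensional regression, and its error tends to zero.

#### 3.2.1 Noise-free measurements

**Corollary 3.3 (Number of frames).** *Some mask law has $\Delta^*<\infty$ if and only if $B<1+1/\epsilon$. In that case, for $\sigma=0$, one-hot masks are optimal and*
$$\min_\mu\Delta^*=\frac{(B-1)\,\delta^2}{\big(1-\sqrt{(B-1)\epsilon}\,\big)^2}.$$

Once the network has small width, the number of frames is therefore set by the accuracy with which it can be fitted.

Write $\gamma_p$ for the function (2) when the mask entries are i.i.d. Bernoulli($p$).

**Theorem 3.4.** *Let $\sigma=0$, and suppose that $\Delta^*<\infty$ for some Bernoulli mask. Then the optimal density $p^*$ is the unique maximizer of the strictly concave function $p\mapsto\gamma_p(0)$. It depends only on $B$, and*
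$$p^*>\tfrac12\ \text{ for }B=2,\qquad p^*<\tfrac12\ \text{ for every }B\ge5.$$
*For fixed $p\in(0,1)$, $B\gamma_p(0)\to2\sqrt{1-p}/(1+\sqrt{1-p})$ as $B\to\infty$.*

For small $\epsilon$, Bernoulli($1/2$) masks thus support about $0.83/\epsilon$ frames.

#### 3.2.2 Noisy measurements

**Theorem 3.5.** *Let $B<1+1/\epsilon$.*

*(i) Among all mask laws, $\Delta^*$ is minimized by a binary law that opens, at each pixel, a uniformly random set of $\lfloor m^*\rfloor$ or $\lceil m^*\rceil$ frames. The real number $m^*$ equals $1$ at $\sigma=0$ and is nondecreasing in $\sigma$. Moreover, $\liminf m^*\ge B/2$ as $\epsilon\to0$ and $\delta/\sigma\to0$.*

*(ii) If $\epsilon$ and $\delta/\sigma$ are small enough, depending on $B$, then every optimal Bernoulli density exceeds $1/2$.*

The proof identifies $m^*$ as the solution of the scalar problem (13).

## 4 An optimal algorithm: averaging successive fits

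A *filter* is a map $\mathbf w$ from the support of $\mu$ to $\mathbb R^B$. Associate with it
$$\mathbf A=\mathrm E\,\mathbf w\mathbf d^\top,\qquad\kappa=\big\|\mathrm E(\mathbf I-\mathbf w\mathbf d^\top)^\top(\mathbf I-\mathbf w\mathbf d^\top)\big\|_2,\qquad\upsilon=\tfrac1B\mathrm E\|\mathbf w\|_2^2,$$
where $\mathbf w=\mathbf w(\mathbf d)$ and $\mathbf d\sim\mu$.

**Algorithm 1.** The parameters are a filter $\mathbf w$ and a step size $\beta>1$. Set $\alpha=1/(4\beta)$ and $\mathbf b^0=\mathbf 0$. For $\ell=0,1,\dots$:

1. *Filter the residual:* $\mathbf r^\ell_j=\mathbf w(\mathbf d_j)\,(y_j-\mathbf d_j^\top\mathbf b_j^\ell)$ for each pixel $j$.
2. *Report* $\hat{\mathbf x}^\ell=\mathbf b^\ell+\mathbf r^\ell$.
3. *Fit the network:* $\mathbf f^\ell=F(\mathbf b^\ell+\beta\mathbf r^\ell)$.
4. *Average:* $\mathbf b^{\ell+1}=\mathbf b^\ell+\alpha\mathbf A^\top(\mathbf f^\ell-\mathbf b^\ell)$.

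The filter is found by a convex program whose size does not depend on $n$. For $\sigma>0$ the best filter has the Wiener form $\mathbf C\mathbf d/(\mathbf d^\top\mathbf C\mathbf d+\sigma^2)$. Up to the weighting by $\mathbf C$, it interpolates between the two descent rules used in [1]: generalized alternating projection at low noise and the gradient step at high noise.

Step 4 is in the spirit of bagging [1, 8], except that it averages across iterations. No single fit has to be close to $\mathbf x$. The long step $\beta$ forces each fit to correlate with the remaining error, and averaging turns that correlation into progress.

## 5 Numerical evaluation

By (11) below, evaluating $\gamma_p(0)$ is a minimization in one variable. For $B=8$, the value used in the experiments of [1], it gives:

| $p$ | 0.30 | 0.35 | 0.40 |
|---|---|---|---|
| $8\gamma_p(0)$ | 0.902 | 0.911 | 0.907 |

By concavity, $p^*\in(0.3,0.4)$ and the best multiple of $0.1$ is $0.4$. Interpolation gives $p^*\approx0.36$. For $B=2$ the formula gives $p^*\approx0.65$.

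These values involve no fitted parameter, and they are consistent with the observations in [1, 7, 9]. The agreement is only suggestive, since our theorems concern the worst case and not particular benchmark videos.

## 6 Proofs

### 6.1 Preliminary results and definitions

Put $\psi(\gamma)=\sqrt\gamma-\sqrt{\epsilon(1-\gamma)}$, and
$$J(t)=\sqrt t\,\psi\big(\gamma(\sigma^2/t)\big)=\sqrt{t-\Phi(t)}-\sqrt{\epsilon\Phi(t)}.$$

We use Sion's theorem [23]. It allows the infimum and supremum of a continuous function to be exchanged if the function is quasi-convex in the minimized variable and quasi-concave in the maximized one, both domains are convex, and one is compact. The first lemma rests on a saddle-point argument familiar from robust filtering [24].

**Lemma 6.1.** *We have*
$$\Phi(t)=\inf_{\mathbf w}(\kappa t+\sigma^2\upsilon),\qquad\gamma(s)=\sup_{\mathbf w}(1-\kappa-s\upsilon).$$
*The function $\Phi$ is continuous and nondecreasing. The function $\gamma$, and its supremum over any family of mask laws, is continuous and nonincreasing on $[0,\infty)$ with values in $[0,1/B]$. Equation (3) has a solution if and only if $\gamma(0)>\epsilon/(1+\epsilon)$. Finally, $J(t)<\delta$ for $t<t^*$ and $J(t)>\delta$ for $t>t^*$.*

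*Proof.* The risk
$$\tfrac1B\mathrm E\big[\operatorname{tr}\big((\mathbf I-\mathbf w\mathbf d^\top)\mathbf C(\mathbf I-\mathbf w\mathbf d^\top)^\top\big)+\sigma^2\|\mathbf w\|_2^2\big]$$
is convex in $\mathbf w$ and affine in $\mathbf C$. Its maximum over $\mathbf C\succeq0$ of trace $Bt$ is $\kappa t+\sigma^2\upsilon$. Its minimum over $\mathbf w$ is
$$t-\frac1B\mathrm E\frac{\mathbf d^\top\mathbf C^2\mathbf d}{\mathbf d^\top\mathbf C\mathbf d+\sigma^2}.$$
Sion's theorem gives both formulas. The same computation shows that the objective in (2) is a supremum of affine functions of $\mathbf C$. It is therefore convex, and its minimum is attained.

Taking $\mathbf C=\mathbf I$ gives $\gamma\le1/B$. A bounded supremum of nonincreasing affine functions on $[0,\infty)$ is convex, nonincreasing and lower semicontinuous, hence continuous.

It follows that $J$ is continuous, tends to $0$ as $t\to0$, and is strictly increasing once it is positive. It tends to infinity if $\psi(\gamma(0))>0$, and is never positive otherwise. ∎

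**Lemma 6.2.** *Let $\mathbf Z_1,\dots,\mathbf Z_m$ be independent standard Gaussian vectors in $\mathbb R^N$, with $n^2\le m\le n^{O(1)}$. W.h.p., for every $\mathbf u$ with $\|\mathbf u\|_2\le1$, fewer than $n^2$ indices satisfy $\mathbf Z_i^\top\mathbf u>\sqrt{2\ln m}$.*

*Proof.* Otherwise some set $\mathcal S$ of size $n^2$ has $\|n^{-1}\sum_{i\in\mathcal S}\mathbf Z_i\|_2>n\sqrt{2\ln m}$. For fixed $\mathcal S$ this vector is standard Gaussian. Gaussian concentration and a union bound give probability at most
$$\binom m{n^2}e^{-(n\sqrt{2\ln m}-\sqrt N)^2/2}\le(e/n^2)^{n^2}e^{n\sqrt{2N\ln m}}\to0.\qquad∎$$

**Lemma 6.3.** *Let $\eta\in(0,1)$ and $\|\mathbf a\|_2^2\le2(1-\eta)\ln D$. Take $D'\ge m+D/2$ independent standard Gaussian vectors, and add $\mathbf a$ to $m$ of them chosen uniformly at random. This changes their joint law by at most $8mD^{-\eta^3/2}$ in total variation.*

*Proof.* For $m=1$, the likelihood ratio is the average $\bar L$ of the variables $L_i=\exp(\mathbf a^\top\mathbf Z_i-\|\mathbf a\|_2^2/2)$. With $q=1+\eta$,
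$$\mathrm EL_i^q=e^{q(q-1)\|\mathbf a\|_2^2/2}\le D^{\eta-\eta^3}.$$
The von Bahr–Esseen inequality [25] states that $\mathrm E|\sum X_i|^q\le2\sum\mathrm E|X_i|^q$ for independent centered variables and $1\le q\le2$. Since $\mathrm E|L_i-1|^q\le2\mathrm EL_i^q$, it gives
$$\mathrm E|\bar L-1|^q\le4(D/2)^{-\eta}D^{\eta-\eta^3}\le8D^{-\eta^3}.$$
Hence $\mathrm E|\bar L-1|\le8D^{-\eta^3/2}$.

Now compare the laws with $i-1$ and $i$ shifted vectors. They arise from the laws with zero and one shifted vector among $D'-i+1$, by inserting $i-1$ shifted vectors at random positions. So they obey the same bound. Sum over $i\le m$. ∎

**Lemma 6.4.** *Consider a family of mask laws for which $\bar\gamma(s)=\max_\mu\gamma_\mu(s)$ is attained for every $s$, and $\bar\gamma(0)>\epsilon/(1+\epsilon)$. The equation*
$$\sigma\,\psi(\bar\gamma(s))=\delta\sqrt s$$
*has a unique root $\bar s$. The laws that minimize $\Delta^*$ are exactly those that maximize $\gamma_\mu(\bar s)$. The root is $0$ at $\sigma=0$ and is strictly increasing in $\sigma$. If $\bar\gamma$ is everywhere positive, then $\bar s\to\infty$ as $\epsilon\to0$ and $\delta/\sigma\to0$.*

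*Proof.* The function $\psi(\bar\gamma(s))/\sqrt s$ is continuous, tends to infinity at $0$, is at most $1/\sqrt s$, and decreases strictly while positive. This proves the claims about $\bar s$.

Put $\bar t=\delta^2/\psi(\bar\gamma(\bar s))^2$, so that $\sigma^2/\bar t=\bar s$. Every law in the family has $J_\mu(\bar t)\le\delta$, and hence $t^*_\mu\ge\bar t$. Therefore
$$\Delta^*_\mu\ge\bar t\,(1-\gamma_\mu(\bar s))\ge\bar t\,(1-\bar\gamma(\bar s)).$$
If $\gamma_\mu(\bar s)=\bar\gamma(\bar s)$, then $t^*_\mu=\bar t$ and both inequalities are equalities. Otherwise the second is strict. ∎

### 6.2 Proof of Theorem 3.1

**Step 1: parameters.** Choose $t>t^*$ with $\Phi(t)<\Delta$. By Lemma 6.1, there is a filter for which $\Delta_0=\kappa t+\sigma^2\upsilon$ satisfies
$$\Delta_0<\Delta,\qquad\Delta_0+(\delta+\sqrt{\epsilon\Delta_0})^2<t.$$

For $\xi>0$, put $\lambda=1+\epsilon+\xi$, $\beta=\lambda/(\lambda-1)$ and $\nu=\lambda\delta^2/\xi$. By (1) and the Cauchy–Schwarz inequality,
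$$\|\mathbf v-F(\mathbf v)\|^2\le\lambda\|\mathbf v-\mathbf x\|^2+\nu.\tag{4}$$
The quantity
$$\lambda\Delta_0+\nu/\beta=(1+\epsilon)\Delta_0+\delta^2+\xi\Delta_0+\epsilon\delta^2/\xi$$
has infimum $\Delta_0+(\delta+\sqrt{\epsilon\Delta_0})^2$ over $\xi>0$. We may therefore fix $\xi$ so that
$$\lambda\Delta_0+\nu/\beta<t.\tag{5}$$
In particular, $\lambda\kappa<1$. Set $c_1=\alpha(1-\lambda\kappa)$.

**Step 2: concentration.** Let $\mathcal G\subseteq[-\rho,\rho]^n$ consist of the frames of $\mathbf x$ and of all network outputs. For $\mathbf d$ in the support of $\mu$, let $I_j=1\{\mathbf d_j=\mathbf d\}$. Define $\Xi$ as the sum over all such $\mathbf d$ of
$$\sup_{\mathbf u,\mathbf u'\in\mathcal G}\Big|\frac1n\sum_j(I_j-\mu(\mathbf d))u_ju'_j\Big|+\sup_{\mathbf u\in\mathcal G}\Big|\frac1n\sum_jI_jz_ju_j\Big|+\Big|\frac1n\sum_jI_jz_j^2-\mu(\mathbf d)\Big|.$$

The width of $\mathcal G$ is at most $\omega(g)+B\rho/\sqrt n$. This bounds the mean of the second term. The third term has mean $O(n^{-1/2})$.

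For the first term, symmetrize within each class of independent pixels and write $4u_ju_j'=(u_j+u_j')^2-(u_j-u_j')^2$. The square is $4\rho$-Lipschitz on $[-2\rho,2\rho]$. The contraction principle and the comparison of Rademacher with Gaussian averages [26, Chapter 4] then bound the mean by $O(\rho)$ times the width of $\mathcal G$. Altogether,
$$\mathrm E\,\Xi=O\big(\rho\,\omega(g)+\rho^2/\sqrt n\big).$$

Jensen's inequality gives $\|\mathbf I-\mathbf A\|_2\le\sqrt\kappa<1$. So $\|\mathbf A\|_2\le2$ and $\|\mathbf I-\alpha\mathbf A\|_2\le1-\alpha(1-\sqrt\kappa)$. In the expansion
$$\mathbf b^\ell=\sum_{i<\ell}\alpha(\mathbf I-\alpha\mathbf A^\top)^{\ell-1-i}\mathbf A^\top\mathbf f^i,$$
the norms of the matrix coefficients thus sum to at most $2/(1-\sqrt\kappa)$.

Write $\mathbf e=\mathbf x-\mathbf b^\ell$, $\mathbf h=\mathbf f^\ell-\mathbf b^\ell$ and $\mathbf r=\mathbf r^\ell$. Every frame of $\mathbf e$ and $\mathbf h$ is a linear combination of elements of $\mathcal G$, with absolute coefficient sum bounded uniformly in $\ell$. Substitute $\mathbf r_j=\mathbf w(\mathbf d_j)(\mathbf d_j^\top\mathbf e_j+\sigma z_j)$ and group the pixels by the value of $\mathbf d_j$. By bilinearity, simultaneously for all $\ell$,
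$$\langle\mathbf r,\mathbf h\rangle=\langle\mathbf A\mathbf e,\mathbf h\rangle+O(\Xi),\qquad\|\mathbf e-\mathbf r\|^2\le\Delta_0+\kappa(\|\mathbf e\|^2-t)+O(\Xi).\tag{6}$$

**Step 3: contraction.** Applied to the target $\mathbf b^\ell+\beta\mathbf r$, inequality (4) reads
$$\|\beta\mathbf r-\mathbf h\|^2\le\lambda\|\beta\mathbf r-\mathbf e\|^2+\nu.$$
Since $\beta(\lambda-1)=\lambda$, we have the identity
$$\beta^2\|\mathbf r\|^2-\lambda\|\beta\mathbf r-\mathbf e\|^2=\beta\big(\|\mathbf e\|^2-\lambda\|\mathbf e-\mathbf r\|^2\big).$$
Together these give
$$2\langle\mathbf r,\mathbf h\rangle\ge\|\mathbf h\|^2/\beta+\|\mathbf e\|^2-\lambda\|\mathbf e-\mathbf r\|^2-\nu/\beta.$$
By (5) and (6),
$$2\langle\mathbf A\mathbf e,\mathbf h\rangle\ge\|\mathbf h\|^2/\beta+(1-\lambda\kappa)(\|\mathbf e\|^2-t)-O(\Xi).$$

The next error is $\mathbf e-\alpha\mathbf A^\top\mathbf h$, and $\alpha^2\|\mathbf A^\top\mathbf h\|^2\le\alpha\|\mathbf h\|^2/\beta$. Hence
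$$\|\mathbf x-\mathbf b^{\ell+1}\|^2-t\le(1-c_1)\big(\|\mathbf x-\mathbf b^\ell\|^2-t\big)+O(\Xi).$$
Iterating gives $\|\mathbf e\|^2-t\le(1-c_1)^\ell\rho^2+O(\Xi)$. Finally, $\mathbf x-\hat{\mathbf x}^\ell=\mathbf e-\mathbf r$. Apply (6) once more and take expectations. ∎

### 6.3 Proof of Theorem 3.2

We construct a network that outputs the video once its parameter is slightly better correlated with the video than the snapshot alone allows. Condition (3) ensures that the trainer may return zero on all less correlated targets. We then show that the weights cannot be used efficiently to gain the missing correlation.

**Step 1: the random video.** Choose $t<t^*$ with $\Phi(t)>\Delta$. This is also possible when $t^*=\infty$, because $\Phi(t)\ge t/2$. Let $\mathbf C$, of trace $Bt$, be a covariance whose Bayes error is $\Phi(t)$. After a change of units we may assume $\mathbf C\preceq\mathbf I$.

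Draw the $\mathbf x_j$ independently from $\mathcal N(\mathbf 0,\mathbf C)$. Given $(\mathbf H,\mathbf y)$, the video has law $\mathcal N(\tilde{\mathbf x},\boldsymbol\Sigma)$, where $\boldsymbol\Sigma\preceq\mathbf I$. Both $\tilde{\mathbf x}$ and $\boldsymbol\Sigma$ are computed pixel by pixel. By the law of large numbers within each class, in probability,
$$\|\mathbf x\|^2\to t,\qquad\|\mathbf x-\tilde{\mathbf x}\|^2\to\Phi(t),\qquad\|\tilde{\mathbf x}\|\to a_0:=\sqrt{t-\Phi(t)}.\tag{7}$$

Since $J(t)<\delta$, we can choose constants $a_0<a_1<a_2<a_3$ and $t_1\in(a_3^2,t)$ with
$$\delta_1:=\max\Big\{0,\ a_3-\sqrt{\epsilon(t_1-a_3^2)}\Big\}<\delta.$$

Suppose that $\|\mathbf x\|^2\ge t_1$ and $\langle\mathbf v,\mathbf x\rangle\le a_3\|\mathbf v\|$. For $\alpha\in[0,1]$,
$$\|\mathbf v-\alpha\mathbf x\|^2\ge(\|\mathbf v\|-\alpha a_3)^2+\alpha^2(t_1-a_3^2).$$
The Cauchy–Schwarz inequality against $(1,\sqrt\epsilon)$ then gives
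$$\|\mathbf v\|\le\sqrt{1+\epsilon}\,\|\mathbf v-\alpha\mathbf x\|+\delta_1.\tag{8}$$

**Step 2: the network.** Put $\eta=1-a_1^2/a_2^2$. Fix an integer $K$ with $K\eta^3>14$ and $(a_3/a_2-1)\sqrt K\ge2$. Set
$$D=n^K,\qquad T=\sqrt{2\ln D},\qquad h=\frac{T}{a_2\sqrt N},\qquad\rho=\ln n.$$
Choose a uniformly random set $\mathcal P\subset\{1,\dots,D\}$ of size $n^3$. The weights are
$$\mathbf U_i=h\,\mathbf x\,1\{i\in\mathcal P\}+\mathbf Z_i,\qquad i=1,\dots,D,\tag{9}$$
where the $\mathbf Z_i$ are independent standard Gaussian vectors. The pair $(\mathbf x,\mathbf U)$ is independent of the masks and the noise.

Let $\phi(u)=\min\{1,\max\{u,0\}\}$, a difference of two ReLUs. The parameter is $\theta=(\theta_0,\boldsymbol\vartheta)$, with $\theta_0\in[0,1]$ and $\|\boldsymbol\vartheta\|_2\le1$. With $\phi_i=\phi(\mathbf U_i^\top\boldsymbol\vartheta-T)$, define
$$g_\theta=\theta_0\cdot\phi\Big(\sum_i\phi_i-n^3+n^2\Big)\cdot\operatorname{clip}_{[-\rho,\rho]}\Big(\frac1{n^3h}\sum_i\phi_i\mathbf U_i\Big).$$
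We call the middle factor the *gate*.

Given $\mathbf v\ne\mathbf 0$, the trainer evaluates the network at $(1,\mathbf v/\|\mathbf v\|_2)$ and then chooses the best $\theta_0\in[0,1]$ in closed form. It maps $\mathbf 0$ to $\mathbf 0$.

**Step 3: properties 1 and 2 hold w.h.p.** W.h.p., all of the following hold:

- $t_1\le\|\mathbf x\|^2\le2t$, and all entries of $\mathbf x$ lie in $[-\rho,\rho]$;
- $\|\mathbf U_i\|\le2$ for all $i$, and $\|\sum_{i\in\mathcal P}\mathbf Z_i\|\le2n^{3/2}$;
- the conclusion of Lemma 6.2 holds for $(\mathbf Z_i)_{i\in\mathcal P}$ and for $(\mathbf Z_i)_{i\notin\mathcal P}$.

Assume these events. For every $\boldsymbol\vartheta$ we have $\sum_{i\notin\mathcal P}\phi_i<n^2$. If the gate is nonzero, it follows that $\sum_{i\in\mathcal P}(1-\phi_i)<2n^2$. Hence
$$\Big\|\frac1{n^3h}\sum_i\phi_i\mathbf U_i-\mathbf x\Big\|\le\frac{6n^2+2n^{3/2}}{n^3h}=:\zeta_n=O(n^{-1/2}).\tag{10}$$
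Clipping preserves this bound. So every output is within $\zeta_n$ of $\alpha\mathbf x$ for some $\alpha\in[0,1]$, which proves $\omega(g)=O(n^{-1/2})$.

Let $\mathbf x'$ be $\mathbf x$ or any output, and choose $\alpha\in[0,1]$ with $\|\mathbf x'-\alpha\mathbf x\|\le\zeta_n$. We check (1) in two cases.

If $\langle\mathbf v,\mathbf x\rangle\le a_3\|\mathbf v\|$, then (8) gives
$$\|\mathbf v-F(\mathbf v)\|\le\|\mathbf v\|\le\sqrt{1+\epsilon}\,(\|\mathbf v-\mathbf x'\|+\zeta_n)+\delta_1.$$
This implies (1) for large $n$.

Otherwise, $\boldsymbol\vartheta=\mathbf v/\|\mathbf v\|_2$ satisfies $h\,\mathbf x^\top\boldsymbol\vartheta>Ta_3/a_2$. For $i\in\mathcal P$, the choice of $K$ gives
$$\mathbf U_i^\top\boldsymbol\vartheta-T\ge\sqrt{8\ln n}+\mathbf Z_i^\top\boldsymbol\vartheta.$$
Fewer than $n^2$ of these indices have $\mathbf Z_i^\top\boldsymbol\vartheta<-\sqrt{6\ln n}$. For large $n$ all the others have $\phi_i=1$, so the gate equals one. Comparing with the choice $\theta_0=\alpha$ and using (10), we get
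$$\|\mathbf v-F(\mathbf v)\|\le\|\mathbf v-\mathbf x'\|+2\zeta_n.$$
Again (1) follows.

**Step 4: from a bipartite graph to Gaussian rows.** Take a BPC instance of size $n^7\times N$, with planted size $n^3\times k_2$ and $k_2=\lceil n^{1/3}\rceil$. Put $\lambda=1/\ln n$, and let $\varphi$ be the standard normal density.

Independently replace each entry $1$ by a sample from $\mathcal N(\lambda,1)$. Replace each entry $0$ by a sample from the density proportional to $\max\{2\varphi(u)-\varphi(u-\lambda),0\}$, using rejection sampling. The discarded negative part lies in $u>(\ln2)/\lambda$ and has mass $e^{-\Omega(\ln^2n)}$. So a fair bit becomes $\mathcal N(0,1)$ up to that total variation.

Next, rotate all rows by one Haar-distributed orthogonal matrix, and call the results $\mathbf R_i$. Up to total variation $o(1)$, they are independent standard Gaussian vectors under the null hypothesis. Under the planted hypothesis they are
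$$\mathbf R_i=\lambda\sqrt{k_2}\;\boldsymbol\xi\,1\{i\in\mathcal P_0\}+\mathbf G_i,\qquad|\mathcal P_0|=n^3.$$
Here $\boldsymbol\xi$ is uniform on the unit sphere and independent of $\mathcal P_0$ and of the standard Gaussian vectors $\mathbf G_i$.

**Step 5: from Gaussian rows to an SCI instance.** Independently sample $(\mathbf H,\mathbf y)$ from its law in Step 1, and compute $\tilde{\mathbf x}$ and $\boldsymbol\Sigma$. Also sample $r$, the Euclidean norm of a standard Gaussian vector in $\mathbb R^N$.

Put $c=hr/(\lambda\sqrt{k_2})$. W.h.p. $r\le2\sqrt N$, and then $c\le1$ for large $n$. If $r>2\sqrt N$, stop and answer "null". With fresh standard Gaussian vectors $\mathbf G_i'$, form
$$\mathbf U_i=h\tilde{\mathbf x}+c\,\boldsymbol\Sigma^{1/2}\mathbf R_i+(\mathbf I-c^2\boldsymbol\Sigma)^{1/2}\mathbf G'_i,\qquad i\le n^7.$$
Append $D-n^7$ standard Gaussian rows and shuffle all rows. Run the recovery algorithm on $(\mathbf y,\mathbf H,\mathbf U)$ to obtain $\hat{\mathbf x}$. All of this takes polynomial time.

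For the analysis under the planted hypothesis, define
$$\mathbf x=\tilde{\mathbf x}+\boldsymbol\Sigma^{1/2}r\boldsymbol\xi.$$
The vector $r\boldsymbol\xi$ is standard Gaussian and independent of $(\mathbf H,\mathbf y)$. So $(\mathbf x,\mathbf H,\mathbf y)$ has the law of Step 1.

Condition on $(\mathbf H,\mathbf y,r,\boldsymbol\xi,\mathcal P_0)$. Before shuffling, the rows are independent Gaussian vectors with identity covariance. Of these, $n^3$ have mean $h\mathbf x$, another $n^7-n^3$ have mean $h\tilde{\mathbf x}$, and the rest have mean zero.

Only the second group differs from (9). By (7), w.h.p.,
$$\|h\tilde{\mathbf x}\|_2^2\le T^2a_1^2/a_2^2=2(1-\eta)\ln D.$$
By Lemma 6.3, removing these shifts costs at most $8n^7D^{-\eta^3/2}=o(1)$ in total variation. Thus the joint law of $(\mathbf x,\mathbf H,\mathbf y,\mathbf U)$ is within $o(1)$ of the law in Steps 1 and 2.

**Step 6: the test.** Let $\mathbf u$ be the Euclidean unit vector along $\boldsymbol\Sigma^{1/2}(\hat{\mathbf x}-\tilde{\mathbf x})$, or zero if that vector vanishes. Answer "planted" if at least $n^2$ rows satisfy $\mathbf R_i^\top\mathbf u>T$.

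Under the null hypothesis this happens with probability $o(1)$, by Lemma 6.2.

Under the planted hypothesis, put $c_0=\sqrt{(\Phi(t)-\Delta)/2}$. W.h.p., $\|\mathbf x-\tilde{\mathbf x}\|^2\ge\Delta+c_0^2$. If also $\|\mathbf x-\hat{\mathbf x}\|^2\le\Delta$, then $\hat{\mathbf x}\neq\tilde{\mathbf x}$ and
$$2\langle\mathbf x-\tilde{\mathbf x},\hat{\mathbf x}-\tilde{\mathbf x}\rangle\ge c_0^2+\|\hat{\mathbf x}-\tilde{\mathbf x}\|^2\ge2c_0\|\hat{\mathbf x}-\tilde{\mathbf x}\|.$$
Since $\boldsymbol\Sigma\preceq\mathbf I$, this gives $r\,\boldsymbol\xi^\top\mathbf u\ge c_0\sqrt N$, and so $\boldsymbol\xi^\top\mathbf u\ge c_0/2$.

For large $n$ we have $\lambda\sqrt{k_2}\,c_0/2>2T$. By Lemma 6.2, w.h.p. fewer than $n^2$ indices have $\mathbf G_i^\top\mathbf u<-T$. Hence at least $n^3-n^2$ planted rows pass the threshold, and the test answers "planted".

The advantage of the test is therefore at least
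$$\mathrm P\big(\|\mathbf x-\hat{\mathbf x}\|^2\le\Delta\big)-o(1),$$
where the probability refers to the law in Steps 1 and 2. By the BPC conjecture, this probability tends to zero. Averaging over the pairs $(\mathbf x,\mathbf U)$ that satisfy properties 1 and 2 yields a fixed pair that also satisfies property 3. ∎

### 6.4 Proof of Corollary 3.3

Every law has $\gamma(0)\le1/B$. One-hot masks attain this value, since $(\mathbf C^2)_{ii}\ge\mathbf C_{ii}^2$. The condition $1/B>\epsilon/(1+\epsilon)$ is the same as $B<1+1/\epsilon$.

For $\sigma=0$, equation (3) gives $\Delta^*=\delta^2(1-\gamma(0))/\psi(\gamma(0))^2$ whenever $\psi(\gamma(0))>0$. This decreases in $\gamma(0)$. Substitute $\gamma(0)=1/B$. ∎

### 6.5 Proof of Theorem 3.4

By Lemma 6.4, we must maximize $\gamma_p(0)$. Let $\boldsymbol\Pi=\mathbf 1\mathbf 1^\top/B$. For a permutation-invariant mask law, convexity allows us to restrict (2) to
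$$\mathbf C=u(\mathbf I-\boldsymbol\Pi)+v\boldsymbol\Pi,\qquad u,v\ge0,\quad(B-1)u+v=B.$$
Put $c=v/u$ and $q=1-p$, and let $BR$ be Binomial$(B,p)$. Then
$$B\gamma_p(0)=\min_{0\le c\le1}\frac{B\,G(p,c)}{B-1+c},\qquad G(p,c)=\mathrm Ef(R,c)-q^B,\tag{11}$$
where
$$f(r,c)=1+c-\frac{c}{1-(1-c)r},\qquad\partial_cf=1-\frac{1-r}{(1-(1-c)r)^2},$$
and $f(1,0)=0$. For $c\le1$ we have $0\le f\le1$.

To justify the restriction to $c\le1$, note that the objective is convex in $v$, which increases with $c$. Its derivative has the sign of
$$S(c)=(B-1+c)\,\partial_cG-G,$$
and $S(1)=Bp-(1-q^B)\ge0$.

**Concavity.** For $c\le1$, $f$ is concave in $r$. Its Bernstein polynomial $\mathrm Ef(R,c)$ is therefore concave in $p$, and $-q^B$ is strictly concave. An attained minimum of strictly concave functions is strictly concave.

**The case $B\ge5$.** Let $p=1/2$. We first locate the minimizer in $c$.

At $c=2/3$, the function $\partial_cf=r(3+r)/(3-r)^2$ is convex in $r$. Hence $\partial_cG\ge7/25$, and
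$$S(2/3)\ge\tfrac{14}3\cdot\tfrac7{25}-1>0.$$

At $c=1/4$, use
$$(1-3r/4)^{-2}\ge1+\tfrac32r+\tfrac{27}{16}r^2+\tfrac{27}{16}r^3.$$
Let $M=\mathrm ER(1-R)=(1-1/B)/4\ge1/5$. By symmetry, $\mathrm ER^2(1-R)=M/2$ and $\mathrm ER^3(1-R)\ge M/4$. Thus $\partial_cG\le\frac12-\frac{177}{64}M<0$, and $S(1/4)<0$.

Both signs persist for $p$ near $1/2$, so the minimizer stays in $[1/4,2/3]$.

Next, with $W$ distributed as Binomial$(B-1,p)$,
$$\partial_pG=Bq^{B-1}-\mathrm E\frac{c(1-c)}{\big(1-(1-c)\frac WB\big)\big(1-(1-c)\frac{W+1}B\big)}.$$
The denominator is at most $\big(1-(1-c)(W+\frac12)/B\big)^2$. At $p=1/2$ we have $\mathrm E(W+\frac12)=B/2$. For $c\in[1/4,2/3]$, Jensen's inequality therefore gives
$$\partial_pG\le B2^{1-B}-\frac{4c(1-c)}{(1+c)^2}\le\frac5{16}-\frac8{25}<0.$$
So $\gamma_p(0)$ is strictly decreasing near $1/2$, and $p^*<1/2$.

**The case $B=2$.** With $u=1+z$ and $v=1-z$,
$$2\gamma_p(0)=\min_{|z|\le1}\big[2pq(1+z^2)+p^2(1-z)\big]=2pq+p^2-\frac{p^3}{8q}\qquad(p\le4/5).$$
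The derivative at $p=1/2$ is $3/4$, so $p^*>1/2$.

**Large $B$.** Since $R\to p$ in probability and $f$ is bounded, $G(p,c)\to f(p,c)$ uniformly in $c\in[0,1]$. The minimum of $f(p,\cdot)$ is attained at $c=\sqrt q/(1+\sqrt q)$ and equals $2c$. ∎

### 6.6 Proof of Theorem 3.5

**Part (i).** By Lemma 6.4, it suffices to maximize $\gamma_\mu(s)$ for each $s$. Corollary 3.3 covers $s=0$, so let $s>0$.

For $\mathbf C$ as in Section 6.5, the ratio in (2) is
$$Q(a,b;u,v)=\frac{au^2+bv^2}{au+bv+s},\qquad a=\|(\mathbf I-\boldsymbol\Pi)\mathbf d\|_2^2,\quad b=\|\boldsymbol\Pi\mathbf d\|_2^2.$$
A binary vector with $m$ ones has $b_m=m^2/B$ and $a_m=m-b_m$. Extend $a_m,b_m$ to real $m$ by linear interpolation. Let $\mathcal K$ be the convex hull of $(a_m,b_m)$, $m=0,\dots,B$.

*Gray levels do not help.* We claim that every $\mathbf d\in[0,1]^B$ has $(a,b)\in\mathcal K$. It is enough to show that each form $\alpha\|\mathbf d\|_2^2+\beta(\mathbf 1^\top\mathbf d)^2$ is maximized at a vertex of the cube. There are three cases.

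- If $\alpha+\beta\ge0$, the form is convex in each coordinate.
- If $\alpha+\beta<0$ and $\beta\le0$, all its coefficients are nonpositive, so $\mathbf 0$ is a maximizer.
- Otherwise $\alpha<0$, and the form is at most $(\alpha/B+\beta)(\mathbf 1^\top\mathbf d)^2$, with equality at $\mathbf 0$ and $\mathbf 1$.

The function $Q$ is convex in $(u,v)$ and linear-fractional in $(a,b)$. By Sion's theorem it has a saddle point $(a^*,b^*;u^*,v^*)$, with $(a^*,b^*)\in\mathcal K$ and value $V\in(0,1)$. Testing (2) at $(u^*,v^*)$ gives $B\gamma_\mu(s)\le V$ for every mask law.

*Attainment.* The polygon $\mathcal K$ is the union of the segments from the origin to $(a_m,b_m)$, $1\le m\le B$. Scaling $(a,b)$ up strictly increases $Q$ wherever $Q>0$. Also, $\min_{u,v}Q=0$ when $a=0$. Hence $(a^*,b^*)=(a_{m^*},b_{m^*})$ for some $m^*\in[1,B)$.

Write this point as a convex combination $\sum_i\tilde\pi_i(a_i,b_i)$ over $i\in\{\lfloor m^*\rfloor,\lceil m^*\rceil\}$. Let $X_i(u,v)$ and $Y_i(u,v)$ be the numerator and denominator of $Q$ at vertex $i$. At $(u^*,v^*)$, the numbers $X_i-VY_i$ are nonpositive and have $\tilde\pi$-average zero, so they vanish.

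Let $\mu$ open $i$ uniformly chosen frames with probability $\pi_i\propto\tilde\pi_iY_i(u^*,v^*)$. At $(u^*,v^*)$, the convex function $\sum_i\pi_iX_i/Y_i$ has value $V$. Its gradient there is a positive multiple of $\sum_i\tilde\pi_i\nabla(X_i-VY_i)$, and hence of $\nabla Q(a^*,b^*;\cdot)$. So $(u^*,v^*)$ minimizes it as well, and $B\gamma_\mu(s)=V$.

*Monotonicity.* Put
$$\Lambda(m)=B^{-2}\big[(B-1)^2/a_m+1/b_m\big].$$
Completing squares under the constraint $(B-1)u+v=B$ gives
$$\min_{u,v}\big[a_m(u^2-Vu)+b_m(v^2-Vv)\big]=\frac{(2-V)^2}{4\Lambda(m)}-\frac{mV^2}4.\tag{12}$$
The minimizer has $u,v\ge V/2>0$. By the saddle-point property, (12) is at most $Vs$ for every $m\in[1,B)$, with equality at $m^*$. Equivalently,
$$m^*\in\operatorname*{arg\,min}_{1\le m<B}\ (m+\tau)\Lambda(m),\qquad\tau=4s/V.\tag{13}$$
Since $V$ is nonincreasing in $s$, the parameter $\tau$ increases strictly to infinity.

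Put $r=b_m/m$, which increases strictly from $1/B$ as $m$ increases from $1$. Then
$$m\Lambda(m)=B^{-2}\big[(B-1)^2/(1-r)+1/r\big]$$
is strictly increasing in $m$.

Let $m_1,m_2$ solve (13) for $\tau_1<\tau_2$. Adding the two optimality inequalities gives $\Lambda(m_2)\le\Lambda(m_1)$. The first of them then gives $m_1\Lambda(m_1)\le m_2\Lambda(m_2)$, so $m_1\le m_2$.

Finally, as $\tau\to\infty$, every limit point of $m^*$ minimizes $\Lambda$. On $[1,\lceil B/2\rceil]$, $a_m$ is nondecreasing and $b_m$ is increasing, so $\Lambda$ is strictly decreasing there. Every limit point is therefore at least $B/2$. Lemma 6.4 converts these statements about $s$ into the claims about $\sigma$.

**Part (ii).** Let $\mathbf M_p=\mathrm E\,\mathbf d\mathbf d^\top=p(1-p)\mathbf I+p^2\mathbf 1\mathbf 1^\top$. In (2) we have $0\le\mathbf d^\top\mathbf C\mathbf d\le B^2$. Hence, as $s\to\infty$, uniformly in $p$,
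$$s\,\gamma_p(s)\to\frac1B\min_{\mathbf C\succeq0,\ \operatorname{tr}\mathbf C=B}\operatorname{tr}(\mathbf C^2\mathbf M_p)=\frac{B}{\operatorname{tr}\mathbf M_p^{-1}},$$
where the limit is zero at $p\in\{0,1\}$. The function
$$\operatorname{tr}\mathbf M_p^{-1}=\frac{B-1}{p(1-p)}+\frac1{p+(B-1)p^2}$$
has a negative derivative on $(0,1/2]$. So the limit is strictly larger at some $p>1/2$ than its maximum on $[0,1/2]$. The same holds for $\gamma_p(s)$ when $s$ is large. Lemma 6.4 completes the proof. ∎

## 7 Conclusion

For SCI with an approximately fitted network of small width, equation (3) gives an error that a simple iteration attains. Under the BPC conjecture, no polynomial-time algorithm guarantees less. The formula determines the number of recoverable frames and the optimal masks. It also shows, for the optimal error itself, that the best Bernoulli density lies below $1/2$ without noise for $B\ge5$ and can cross $1/2$ as the noise grows.

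Several limitations remain. We assume the fitting hypothesis (1) and do not derive it for gradient descent on convolutional networks. The converse is a worst-case statement. Its networks have a nearly one-dimensional range but $N+1$ trainable parameters, and a particular architecture may do better than $\Delta^*$. It is open whether the ordinary planted clique conjecture suffices, and what the exact limit is when the width does not vanish or $B$ grows with $n$.
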